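# Stable and Mittag-Leffler Laws for the Cumulative Record in the Linear Free-Responding Model

Claude

*Autonomous unpublished manuscript*

Norman's linear free-responding model describes an organism response by response. It is asked here what the model predicts for the cumulative record, the number $N(T)$ of responses made by clock time $T$. Temporal generalization is assumed to obey Weber's law, and the component distributions to satisfy density and moment conditions. The schedule is either random-ratio, or has a reinforcement probability that tends to zero for short interresponse times and, at a power rate, to a positive limit for long ones. For all learning parameters strictly between 0 and 1, the limiting behavior of $N(T)$ is determined by one exponent $\kappa$, defined through a spectral radius. Fluctuations are normal if $\kappa\ge2$ and stable if $1<\kappa<2$. The record grows like $T/\log T$ if $\kappa=1$, and $N(T)/T^\kappa$ has a Mittag-Leffler limit if $\kappa<1$. For the parameters that Norman fitted to a pigeon, $1<\kappa<1.04$.

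---

The basic datum of a free-responding experiment is the cumulative record. Norman (1966) proposed a model for schedules that reinforce an interresponse time (IRT) of duration $t$ with probability $u(t)$, and compared it with observed rates of responding. His law of large numbers and central limit theorem, however, concern bounded functions of the IRT's. They do not cover elapsed time, and so they do not describe the record from which a rate is read.

The restriction matters. Under Weber's law a reinforced IRT gives rise to later IRT's that are random multiples of it, and these may be reinforced and multiplied in turn. Very long pauses therefore occur, and they occur in clusters. It will be shown that the total duration of a cluster has an exact power tail, and that this tail governs the record.

Power tails from repeated multiplication go back to Kesten (1973) and Goldie (1991). Manrubia and Zanette (1999) considered multiplication with resetting, and Beare and Toda (2022) allowed both to depend on a finite Markov chain. Roitershtein (2007) and Ghosh et al. (2010) treated linear recursions with more general dependent coefficients. Buraczewski, Damek, and Guivarc'h (2010) obtained stable laws for sums along linear recursions. In these works a single quantity is multiplied, and the coefficients are not affected by its size. In the present model a response may have several competing successors, and their chances depend on the organism's entire IRT distribution, which they themselves alter. To the author's knowledge, no limit law for the cumulative record of this model has been published.

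## I. THE MODEL AND ITS CUMULATIVE RECORD

Write $\mu(g)=\int g\,d\mu$. Let $\xi>0$ have distribution $G$, put $G^{(r)}=E\xi^r$, and let $L_s$ be the distribution of $s\xi$. Given the slow and fast responding distributions $F_0$ and $F_1$, define, for $s>0$,

$$K_0=F_0,\qquad K_s=(1-\alpha)F_1+\alpha L_s,$$

$$\Phi_0\mu=(1-\theta_0)\mu+\theta_0K_0,\qquad \Phi_s\mu=(1-\theta_1)\mu+\theta_1K_s. \tag{1}$$

On trial $n$ an organism in state $\mu_n$ emits an IRT $t_n$ with distribution $\mu_n$. It is reinforced ($k_n=1$) with probability $u(t_n)$, and otherwise $k_n=0$. The next state is $\Phi_{k_nt_n}\mu_n$. The initial state $\mu_1$ is any distribution on $(0,\infty)$. Put

$$\tau_n=t_1+\cdots+t_n,\qquad N(T)=\max\{n\ge 0:\tau_n\le T\}.$$

The asymptotic IRT distribution is denoted by $I$ and its mean by $M$.

The following assumptions are in force throughout, for some $\delta_0>0$.

**(a)** $0<\theta_0,\theta_1,\alpha<1$. The distributions $F_0,F_1$ have positive densities on $(0,\infty)$ and finite moments of all positive orders.

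**(b)** $G$ has a density, $\Pr(\xi>1)>0$, and $G^{(r)}<\infty$ for all $r\ge-\delta_0$.

**(c)** $u$ is measurable and $u(t)=u_\infty+O(t^{-\delta_0})$ as $t\to\infty$, where $u_\infty>0$. Either $u$ is constant or $u(t)\to0$ as $t\to0$.

These cover Norman's choices of $F_0,F_1,G$ and all three types of schedule in his applications.

To define the exponent it is convenient to admit an infinite IRT, with $u(\infty)=u_\infty$ and $L_\infty$ the unit mass at $\infty$. Let $\mathcal M$ be the set of countable mixtures of the $K_s$, $0\le s\le\infty$. For bounded measurable $f$ on $\mathcal M$ put $|f|=\sup_\mu|f(\mu)|$ and

$$Q_{c_0,c_1}f(\mu)=c_0(1-\mu(u))f(\Phi_0\mu)+c_1\int u(s)f(\Phi_s\mu)\,\mu(ds).$$

Let $a=\alpha\theta_1u_\infty$ and $q=\max(1-\theta_0,1-\theta_1)$, and define

$$P=Q_{1-\theta_0,1-\theta_1},\qquad Sf=f\circ\Phi_\infty,\qquad A=aS\sum_{m\ge0}P^m,\qquad \rho=\lim_{n\to\infty}|A^n1|^{1/n}. \tag{2}$$

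The series converges because $P1\le q$. In the language of Sect. II, $A^n1(\mu)$ is the expected number of $n$th generation descendants of an infinite IRT emitted in state $\mu$. Lemma 3 will show that $0<\rho<1$. By (b) and convexity there is then a unique $\kappa>0$ with

$$\rho\,G^{(\kappa)}=1. \tag{3}$$

**THEOREM 1.** *Assume (a)–(c). Then $M<\infty$ if and only if $\kappa>1$. There is a constant $c_*>0$ such that the following hold as $T\to\infty$, for every initial state. In (i) and (iii), $\zeta$ is the stable variable with $Ee^{-z\zeta}=\exp(-c_*\Gamma(1-\kappa)z^\kappa)$ for $z\ge0$.*

(i) *If $\kappa<1$, then $N(T)/T^\kappa$ converges in distribution to the Mittag-Leffler variable $\zeta^{-\kappa}$.*

(ii) *If $\kappa=1$, then $N(T)(\log T)/T\to1/c_*$ in probability.*

(iii) *If $1<\kappa<2$, then $(N(T)-T/M)/T^{1/\kappa}$ converges in distribution to $-M^{-1-1/\kappa}\zeta$.*

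(iv) *If $\kappa=2$, then $(N(T)-T/M)/(T\log T)^{1/2}$ is asymptotically normal with mean 0 and variance $c_*/M^3$.*

(v) *If $\kappa>2$, then $(N(T)-T/M)/T^{1/2}$ is asymptotically normal with mean 0 and positive variance.*

In case (i) the rate of responding tends to zero although the IRT distribution converges, and the ratio of the records of two independent, identical organisms remains random in the limit.

The proof occupies Sects. II–IV. The letter $C$ denotes finite constants that may change from line to line.

## II. THE DESCENT OF RESPONSES

### A. Families and Blocks

By (1), $\mu_n$ is a mixture to which trial $m<n$ contributes $K_{k_mt_m}$ with weight $\theta_{k_m}\prod_{m<j<n}(1-\theta_{k_j})$. Thus $t_n$ can be generated as follows. Take $\omega_n$ uniform on $(0,1)$, find the largest $m<n$ with $\prod_{m\le j<n}(1-\theta_{k_j})\le\omega_n$, and draw from $K_{k_mt_m}$. If there is no such $m$, draw from $\mu_1$.

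If the draw comes from the component $L_{t_m}$, then $t_n=\xi_nt_m$ with an independent multiplier $\xi_n$, and $n$ is called a *child* of $m$. Otherwise $n$ is a *founder*. The *family* of a trial $n$ consists of $n$ and all its descendants. Let $Z_n$ be its size, $X_n$ its longest IRT, and $Y_n$ the sum of its IRT's.

Write $F_0\wedge(1-\alpha)F_1=\varepsilon_0F_*$, where $\varepsilon_0>0$ and $F_*$ is a probability. A draw from any $K_s$ may begin with the toss of a coin. With probability $\varepsilon_0$ it shows heads, and the trial is a founder drawn from $F_*$. Each trial is given an independent packet of random numbers for these choices and for reinforcement, and $\mathcal F_n$ is generated by the packets through trial $n$.

Let $d_n=0$ on heads and $d_n=\lceil\log\omega_n/\log q\rceil$ on tails. Call $r$ a *cut* if $d_n\le n-r$ for all $n\ge r$. A *block* runs from one cut up to, but not including, the next. This is the regeneration device of Comets, Fernández, and Ferrari (2002).

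**LEMMA 1.** *The process has a stationary version indexed by all integers. Given a cut at 0, its successive blocks are independent and identically distributed, and their length $\ell$ has an exponentially bounded tail. Every family lies within a block. A process with any initial state, run on the same random numbers, almost surely has the same IRT's as the stationary one from some trial on.*

**Proof.** The $d_n$ are independent, with $\Pr(d_n>j)\le(1-\varepsilon_0)q^j$. Hence a given trial is a cut with probability $\prod_{j\ge0}\Pr(d_0\le j)>0$, and by ergodicity cuts occur infinitely often in both directions.

The outcome of trial $n$ depends only on its packet and the preceding $d_n$ outcomes. It can therefore be computed by starting from any $r\le n$ such that $d_j\le j-r$ for $r\le j\le n$. This defines an adapted stationary process obeying (1), in which each block is a function of its own packets and contains the parents of all its members.

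The event that 0 and $l$ are consecutive cuts is the intersection of an event determined by packets $0,\dots,l-1$ with the event that $l$ is a cut. This gives the assertion of independence and identical distribution.

To find a cut, test a candidate until some trial refutes it, and then take the next trial as candidate. Each attempt succeeds with the same positive probability, and the length of a failed attempt has a geometrically bounded tail. So $\ell$ has an exponentially bounded tail.

Finally, $\lceil\log\omega_n/\log q\rceil\ge n$ for only finitely many $n\ge1$. After these trials the initial state is never sampled, and the two processes agree from the next cut on. Q.E.D.

The stationary version is used until the proof of Theorem 1. In it $\mu_0\in\mathcal M$, and $t_0$ has distribution $I$.

### B. Extinction of Families

Fix $n$. Let $\mathcal O_n$ be the set of trials after $n$ that have an ancestor $\le n$. Let $\mathcal O_n'$ consist of those among them that do not descend from $n$. Put

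$$\Xi_n=\prod_{m\in\mathcal O_n}(2+\xi_m),\qquad \Xi_n'=\prod_{m\in\mathcal O_n'}(2+\xi_m).$$

Adding a member $m$ to a family multiplies its running total by at most $1+\xi_m$. Hence

$$2^{Z_n-1}\le\Xi_n,\qquad Y_n\le t_n\Xi_n. \tag{4}$$

The next lemma shows that these products remain small even when histories are reweighted.

**LEMMA 2.** *Let $\mathcal O$ be $\mathcal O_n$ or $\mathcal O_n'$, and let $\Pi_m$ be the corresponding product through trial $m$. Let $0<c<1$. Suppose that $V_m,e_m\ge0$ are adapted and that, for $m\ge n$,*

$$E[V_{m+1}\mid\mathcal F_m]\le V_m+e_m,\qquad E[V_{m+1};\,m+1\in\mathcal O\mid\mathcal F_m]\le(1-c)V_m,$$

*with $V_{m+1}\le V_m/c$ whenever $m+1\in\mathcal O$. If $b>0$ is small enough, depending only on $c,q,G$, there is an adapted $\tilde V_m$ between $\Pi_m^bV_m$ and $2\Pi_m^bV_m$ such that*

$$E[\tilde V_{m+1}\mid\mathcal F_m]\le\tilde V_m+2\Pi_m^be_m.$$

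**Proof.** Let $j=j(m)$ be the number of trials since the latest member of $\mathcal O\cup\{n\}$. The $L$-components of a state have total mass at most $\alpha$. The mass that can produce a member of $\mathcal O$ is multiplied by at most $q$ on every trial outside $\mathcal O$. Thus

$$\Pr(m+1\in\mathcal O\mid\mathcal F_m)\le\alpha q^j. \tag{5}$$

Put $\pi_j=\min(1-c,q^j/c)$ and $\Lambda_j=2-\prod_{i\ge j}(1-\pi_i)$. Then $1\le\Lambda_j\le\Lambda_0<2$. Take $\tilde V_m=\Lambda_{j(m)}\Pi_m^bV_m$.

Write $E[V_{m+1};m+1\in\mathcal O\mid\mathcal F_m]=\pi V_m$, where $\pi\le\pi_j$. The multiplier is independent of the choice of parent. So insertion of the factor $(2+\xi_{m+1})^b$ increases this expectation by at most

$$(q^j/c)V_m\,E[(2+\xi)^b-1]\le\epsilon_b\pi_jV_m,$$

where $\epsilon_b\to0$ as $b\to0$. If $(1+\epsilon_b)\Lambda_0\le2$, then

$$\Lambda_0(\pi+\epsilon_b\pi_j)+\Lambda_{j+1}(1-\pi)\le2\pi_j+\Lambda_{j+1}(1-\pi_j)=\Lambda_j,$$

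and the assertion follows. Q.E.D.

Taking $V_m=1$, $e_m=0$, and $c=1-\alpha$, we obtain $b_0>0$ such that

$$E[\Xi_n^{b_0}\mid\mathcal F_n]\le2. \tag{6}$$

This also holds when $n$ is a stopping time. It holds as well for a process started from any state in $\mathcal M$, with infinite IRT's allowed, if the components of that state are ascribed to fictitious earlier trials.

## III. THE TAIL OF THE ASYMPTOTIC IRT DISTRIBUTION

### A. The Operator $A$

Let $x(\mu)=\mu(\{\infty\})$. On $\mathcal M$ we have $x\le\alpha$ and $Sx\ge\max(x,\alpha\theta_1)$.

**LEMMA 3.** $0<\rho<1$.

**Proof.** Since $A\ge aS$, we have $\rho\ge a$. The transition operator $U=Q_{1,1}$ satisfies $U(xf)=x(P+aS)f$. Therefore

$$\sum_{n\ge1}A^n1=aS\sum_{j\ge0}(P+aS)^j1=aS\Big(x^{-1}\sum_{j\ge0}U^jx\Big).$$

The sum $\sum_jU^jx$ is the expected number of infinite IRT's, which is bounded by (6). So $f=\sum_{n\ge0}A^n1$ is bounded. Since $f\ge1$ and $Af=f-1\le(1-1/|f|)f$, it follows that $\rho<1$. Q.E.D.

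We need a distance in which a very long IRT is close to an infinite one. For $0<\delta<\min(\delta_0,\kappa)$ let $v(s)=\min(1,s^{-\delta})$, with $v(\infty)=0$. For signed measures put

$$\|\sigma\|=|\sigma(u)|+\int uv\,d|\sigma|.$$

By (b), (c), and dominated convergence,

$$\|L_s-L_\infty\|\le Cv(s),\qquad \lim_{s\to\infty}\|L_s-L_\infty\|/v(s)=u_\infty G^{(-\delta)}. \tag{7}$$

Let $\mathcal L$ be the Banach space of complex functions on $\mathcal M$ with finite Lipschitz constant $[f]$ for this seminorm, normed by $|f|+[f]$. If $u$ is constant, let $\mathcal L$ instead consist of the constant functions.

**LEMMA 4.** *If $\delta$ is small enough, the operators $Q_{c_0,c_1}$, $(1-P)^{-1}$, and $A$ are bounded on $\mathcal L$. There are $\phi\in\mathcal L$ and a linear functional $\nu$ such that $\inf\phi>0$, $A\phi=\rho\phi$, $\nu(1)=\nu(\phi)=1$, and*

$$\rho^{-n}A^nf\to\nu(f)\phi\quad\text{uniformly, for each }f\in\mathcal L. \tag{8}$$

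The use of Lipschitz spaces for learning models is due to Norman (1972). The difficulty here is that a small mass of long IRT's can reproduce itself, so the contraction in (1) does not suffice.

We use the following theorem of Hennion (1993). Suppose that the unit ball of a Banach space is totally bounded in a weaker norm $|\cdot|$, that $A$ is bounded in both norms, and that $\|A^nf\|\le r^n\|f\|+C|f|$ for some $n\ge1$. Then the spectrum of $A$ in $\{|z|>r\}$ consists of isolated eigenvalues of finite algebraic multiplicity.

**Proof.** The case of constant $u$ is immediate, so suppose that $u(0+)=0$. The map $s\mapsto L_s$ is continuous in total variation on $(0,\infty)$. In the seminorm it tends to $L_\infty$ as $s\to\infty$ and to 0 as $s\to0$. Hence the $K_s$, and with them $\mathcal M$, form a totally bounded set. By the Arzelà–Ascoli theorem the unit ball of $\mathcal L$ is totally bounded in $|\cdot|$.

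*Step 1: Slopes.* Let

$$Df(\mu)=\limsup_{0<\|\mu'-\mu\|\to0}\frac{|f(\mu')-f(\mu)|}{\|\mu'-\mu\|}.$$

The increment of $f\in\mathcal L$ along a segment is at most the length of the segment times the supremum of $Df$ on it. In particular $[f]=\sup Df$. Clearly $D(Sf)\le(1-\theta_1)S(Df)$.

Split $Pf(\mu')-Pf(\mu)$ into two parts. In the first the probabilities are those of $\mu$, and only the arguments of $f$ change. The second is

$$\int u(s)\big[(1-\theta_1)f(\Phi_s\mu')-(1-\theta_0)f(\Phi_0\mu')\big](\mu'-\mu)(ds).$$

Its modulus is at most $\|\mu'-\mu\|$ times

$$2|f|+(1-\theta_1)\sup_{0<s<\infty}\frac{|f(\Phi_s\mu')-f(\Phi_\infty\mu')|}{v(s)}. \tag{9}$$

With (7), this shows that $P$ is bounded on $\mathcal L$. The same argument applies to every $Q_{c_0,c_1}$.

Put $P_2=Q_{(1-\theta_0)^2,(1-\theta_1)^2}$, $\hat P=P_2+(1-\theta_1)aS$, and $\beta=\max(1,G^{(-\delta)})$. Suppose that $Df\le lg+c$, where $0\le g\in\mathcal L$ and $l,c\ge0$. We claim that for each $\epsilon>0$

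$$D(Pf)\le l(\beta\hat Pg+\epsilon)+C_{g,\epsilon}(c+|f|). \tag{10}$$

By Fatou's lemma the first part contributes at most $lP_2g+c$. For $s\le R$ the quotient in (9) is at most $2|f|/v(R)$. For $s>R$, the segment from $\Phi_s\mu'$ to $\Phi_\infty\mu'$ lies within $Cv(R)+\|\mu'-\mu\|$ of $\Phi_\infty\mu$. By (7) its length is at most $(a\beta+o(1))v(s)$ as $R\to\infty$. Since $g$ is Lipschitz, a large $R$ gives (10).

Let $W$ be a word containing $n$ letters $S$ and $m$ letters $P$. Let $\hat W$ result from replacing each $P$ by $\hat P$. Induction from $Df\le[f]$ yields

$$D(Wf)\le[f]\big((1-\theta_1)^n\beta^m\hat W1+\epsilon\big)+C_{W,\epsilon}|f|. \tag{11}$$

*Step 2: Comparison of $\hat W$ with $W$.* Direct calculation gives $P(xg)=x\hat Pg$. Also $S(xg)\ge xSg$ for $g\ge0$. Hence $x\hat W'1\le W'x\le\alpha W'1$ for every word $W'$. Evaluate this at $\Phi_\infty\mu$, where $x\ge\alpha\theta_1$. The result is

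$$\hat W1\le\theta_1^{-1}W1\quad\text{if }W\text{ begins with }S. \tag{12}$$

Expanding $\hat P^m$ according to the first occurrence of $S$, we deduce that $\hat P^m1\le(m+1)q^m$.

Now $\beta\to1$ as $\delta\to0$, so we may assume $\beta q<1$. Then (11) gives $[P^mf]\le\frac12[f]+C|f|$ for some $m$. Since also $|P^mf|\le q^m|f|$, the powers of $P$ decay geometrically in operator norm on $\mathcal L$. Thus $(1-P)^{-1}$ and $A$ are bounded, and the expansion

$$A^n=a^n\sum W,\qquad W=SP^{m_1}\cdots SP^{m_n},$$

converges absolutely in that norm.

Apply (11) and (12) to finitely many of these words, and bound the others in operator norm. This gives

$$[A^nf]\le\Big((1-\theta_1)^n\theta_1^{-1}\Big|a^n\sum\beta^{m_1+\cdots+m_n}W1\Big|+\epsilon\Big)[f]+C|f|.$$

By (2), choose $n$ with $(1-\theta_1)^n\theta_1^{-1}|A^n1|<\rho^n/2$. Since $W1\le q^{m_1+\cdots+m_n}$, the weighted sum tends uniformly to $A^n1$ as $\beta\to1$. For small $\delta$ and $\epsilon$ we therefore have

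$$[A^nf]\le\tfrac12\rho^n[f]+C|f|.$$

Hennion's theorem now applies with some $r<\rho$. By (2), no eigenvalue has modulus greater than $\rho$.

*Step 3: A positive eigenfunction.* For $z>\rho$ put $f_z=(z-A)^{-1}1\ge1/z$. Since $Af_z\le(z-1/|f_z|)f_z$, we have $|f_z|\ge1/(z-\rho)$. Thus $f_z$ has a pole at $\rho$. Its leading Laurent coefficient is a nonzero $\phi\ge0$ with $A\phi=\rho\phi$.

Suppose that $\phi(K_\infty)=0$. The number $A^n\phi(\mu)$ is an integral of $\phi(\Psi\mu)$ over sequences $\Psi$ of maps (1), each containing $\Phi_\infty$ at least $n$ times. Every state is absolutely continuous with respect to $K_\infty$, and every state reached from $K_\infty$ dominates a positive multiple of $K_\infty$. So the measure on sequences belonging to $\mu$ is absolutely continuous with respect to the one belonging to $K_\infty$.

As $A^n\phi(K_\infty)=0$, almost every $\Psi$ has $\phi(\Psi K_\infty)=0$, and hence $\phi(\Psi\mu)\le C(1-\theta_1)^n$. It follows that $\rho^n|\phi|\le C(1-\theta_1)^n|A^n1|$ for all $n$, which is impossible.

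Thus $\phi(K_\infty)>0$. Since $\phi\ge(a/\rho)^nS^n\phi$ and $S^n\phi\to\phi(K_\infty)$ uniformly, $\inf\phi>0$.

*Step 4: Other eigenvalues of modulus $\rho$.* The operators $\rho^{-n}A^n$ are now uniformly bounded in $|\cdot|$. So eigenvalues of modulus $\rho$ have no nontrivial Jordan blocks.

Suppose that $A(\phi g)=\rho z\phi g$, with $|z|=1$ and $0\ne g\in\mathcal L$. Choose states $\mu^j$ with $g(\mu^j)\to y$, where $|y|=|g|$. The number $z^ng(\mu^j)$ is an average of values of $g$, in which $g(\Phi_\infty^n\mu^j)$ has weight bounded below independently of $j$. Strict convexity of the disc gives $g(\Phi_\infty^n\mu^j)\to z^ny$.

Consequently $|z^ny-g(K_\infty)|\le C(1-\theta_1)^n$ for all $n$. Therefore $z=1$ and $g(K_\infty)\ne0$. Thus $\rho$ is simple and is the only eigenvalue of its modulus. This proves (8), after a rescaling of $\phi$. Q.E.D.

Fix such a $\delta$. If $f\in\mathcal L$ and $h=(1-P)^{-1}f$, then (7) and (c) give

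$$|\alpha\theta_1u(s)h(\Phi_s\mu)-Af(\mu)|\le C_fv(s). \tag{13}$$

For $f=\phi$ we write the bound as $c_1\rho\phi(\mu)v(s)$, with $c_1>0$. We also put $\rho_1=\rho G^{(\kappa-\delta)}<1$ and $c_2=2c_1/(1-\rho_1)$.

### B. A Renewal Equation

**THEOREM 2.** *There is $c_I>0$ such that, for every $f\in\mathcal L$,*

$$\lim_{t\to\infty}t^\kappa E[f(\mu_0);\,t_0>t]=c_I\,\nu(f).$$

*In particular $1-I(t)\sim c_It^{-\kappa}$.*

Norman's integral equation for $I$, his Eq. 15, contains a residual covariance. The idea of the proof is to weight each state by $\phi$, after which the corresponding residual is of smaller order than the tail.

**Proof.** Let $J_f(ds)=E[f(\mu_0)\mu_0(ds)]$, and write $\sigma L=\int L_s\,\sigma(ds)$. Put $h=(1-P)^{-1}f$. By stationarity $J_h=E[h(\mu_1)\mu_1]$. Substituting (1) and using (13), we obtain

$$J_f=H_f+(J_{Af}+R_f)L. \tag{14}$$

Here $H_f$ is a linear combination of $F_0$ and $F_1$, and the variation of $R_f$ is at most $C_fv\,dI$.

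Take first $J=J_\phi$, which lies between two positive multiples of $I$. In this case $H_\phi$ is positive and nonzero, $\rho J+R_\phi$ is positive, and the variation of $R_\phi$ is at most $c_1\rho v\,dJ$.

Given $0<r<\kappa$, choose $\rho'\in(\rho,1)$ with $\rho'G^{(r)}<1$. Since $v(s)\to0$, (14) gives $J\le H'+\rho'JL$ for a finite measure $H'$ having all positive moments. Iteration gives $J\le\sum_n\rho'^nH'L^n$, so $J(s^r)<\infty$.

Hence $\Theta=H_\phi+R_\phi L$ has absolute moments of all positive orders less than $\kappa+\delta$. Also $J=\sum_n\rho^n\Theta L^n$.

The measure $\rho e^{\kappa y}\Pr(\log\xi\in dy)$ is a nonlattice probability with finite positive mean. The function $e^{\kappa y}\Theta(e^y,\infty)$ is continuous almost everywhere and decays exponentially in both directions. The key renewal theorem on the line (Feller, 1971, Chapt. XI) therefore gives

$$t^\kappa J(t,\infty)\to c_I=\frac{\Theta(s^\kappa)}{\kappa\rho E[\xi^\kappa\log\xi]}\ge0.$$

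If $c_I=0$, then $J(s^r)=\Theta(s^r)/(1-\rho G^{(r)})$ stays bounded as $r\uparrow\kappa$, so $J(s^\kappa)<\infty$. To exclude this, take $g(s)=(s^\kappa-c_2s^{\kappa-\delta})_+$. Wherever $g(s)>0$,

$$(1-c_1v(s))\,\rho L_s(g)\ge(1-c_1s^{-\delta})(s^\kappa-c_2\rho_1s^{\kappa-\delta})\ge g(s).$$

Thus (14) gives $J(g)\ge H_\phi(g)+J(g)$. Since $H_\phi(g)>0$, we must have $J(g)=\infty$. Hence $c_I>0$.

For general $f$ put $\Omega(f)=\limsup_{t\to\infty}t^\kappa|J_f(t,\infty)|$. Comparison with $J$ gives $\Omega(f)\le C|f|$. In (14), $H_f$ and $R_fL$ have finite absolute moments of order $\kappa$, so Fatou's lemma gives $\Omega(f)\le G^{(\kappa)}\Omega(Af)$. Therefore $\Omega(f)\le C|\rho^{-n}A^nf|$ for all $n$, and $\Omega(f)=0$ whenever $\nu(f)=0$. Apply this to $f-\nu(f)\phi$. Q.E.D.

## IV. THE DURATION OF A BLOCK

### A. Long Pauses in Two Families

Theorem 2 concerns single IRT's. To pass to sums, we show that a long IRT in one family does little to prolong the others.

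**LEMMA 5.** *There is $b>0$, with $b\le\min(1,b_0/2)$, such that for all $t>0$*

$$E[(\Xi_n')^b;\,X_n>t\mid\mathcal F_n]\le C(1\vee t_n)^\kappa t^{-\kappa}. \tag{15}$$

**Proof.** Take $n=0$. By (6) we may assume that $t>t_0$ and that $u\ge u_\infty/2$ on $(t,\infty)$. Let $\eta_m$ be the part of $\mu_{m+1}$ formed by the $L$-components contributed by the family of 0. Put

$$h=(1-P)^{-1}\phi,\qquad g(s)=s^\kappa+c_2s^{\kappa-\delta},\qquad V_m=h(\mu_{m+1})\,\eta_m(g).$$

Since $Ph=h-\phi$, (13) gives

$$E[V_{m+1}\mid\mathcal F_m]-V_m\le\phi(\mu_{m+1})\int\big[(1+c_1v(s))\rho L_s(g)-g(s)\big]\eta_m(ds).$$

For $s\ge1$ the bracket equals $c_1s^{\kappa-\delta}(c_2\rho_1s^{-\delta}-1)$. It is thus bounded above on $(0,\infty)$, and the right side is at most $e_m=C\eta_m(1)$.

If $m+1\in\mathcal O_0'$, then $\eta_{m+1}=(1-\theta_{k_{m+1}})\eta_m$. On this event $V_{m+1}\le V_m\sup h/\inf h$. The conditional expectation of $V_{m+1}$ over this event is at most

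$$Ph(\mu_{m+1})\,\eta_m(g)\le(1-\inf\phi/\sup h)V_m.$$

Lemma 2 therefore applies with $\mathcal O=\mathcal O_0'$. Moreover, $\eta_m(1)$ is the conditional probability that $m+1$ descends from 0. So by (4) and (6),

$$E\Big[\sum_m\Pi_m^be_m\Bigm|\mathcal F_0\Big]\le C\,E[\Xi_0^bZ_0\mid\mathcal F_0]\le C.$$

Let $\sigma$ be the first member of the family whose IRT exceeds $t$. Optional stopping and Fatou's lemma give

$$E[\Pi_\sigma^bV_\sigma;\,\sigma<\infty\mid\mathcal F_0]\le2V_0+C\le C(1\vee t_0)^\kappa.$$

Given the history through its IRT, trial $\sigma$ is reinforced with probability at least $u_\infty/2$, and then $V_\sigma\ge t^\kappa/C$. Finally, by (6) at $\sigma$, the remaining factors of $(\Xi_0')^b$ have conditional expectation at most 2. Q.E.D.

Two consequences are needed. Let $\Xi_{0,j}$ be the product defining $\Xi_0$, restricted to trials before $j$. If $j$ is a child of 0, the argument for (4) gives $Y_0-Y_j\le t_0\Xi_{0,j}\Xi_j'$. Apply (15) at $j$, average over the independent multiplier $\xi_j$, and sum over $j$, using $E[Z_0\Xi_0^b\mid\mathcal F_0]\le C$. The result is

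$$E\Big[\sum_{j\text{ child of }0}(Y_0-Y_j)^b\,1(X_j>t)\Bigm|\mathcal F_0\Big]\le C(1\vee t_0)^{\kappa+b}t^{-\kappa}. \tag{16}$$

If instead 0 and $j>0$ are both founders, then $X_0\le t_0\Xi_{0,j}\Xi_j'$. Given the past, the law of an IRT on the event that it is a founder is dominated by $F_0+F_1$. Hence (15) and Markov's inequality give, uniformly in $j$,

$$\Pr(0\text{ and }j\text{ are founders},\ X_0>t,\ X_j>t)\le Ct^{-\kappa-b}. \tag{17}$$

### B. The Time Spent in a Family

Let $B$ be the sum of the IRT's in a block.

**THEOREM 3.** *There is $c_*>0$ such that, as $t\to\infty$,*

$$\Pr(0\text{ is a founder},\ Y_0>t)\sim c_*t^{-\kappa},\qquad \Pr(B>t)\sim c_*(E\ell)\,t^{-\kappa}.$$

The proof compares a family with its subfamilies, an idea taken from the implicit renewal theory of Goldie (1991) and Jelenković and Olvera-Cravioto (2012). Here the subfamilies are dependent, and (16) takes the place of independence.

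**Proof.** Put $\chi(y)=\min(1,y)^{\kappa+1}$ and

$$\Delta(t)=\chi(Y_0/t)-\sum_{j\text{ child of }0}\chi(Y_j/t).$$

Then $|\Delta(t)|\le Z_0$. Every trial other than a founder has exactly one parent, so stationarity gives

$$E\Delta(t)=E[\chi(Y_0/t);\,0\text{ is a founder}]. \tag{18}$$

We first show that $t^\kappa E\Delta(t)$ converges.

*Step 1: Small values of $t_0$.* Let $j^*$ be the child with the largest $X_j$, and put $Y'=Y_0-Y_{j^*}$. If there is no child, put $Y'=Y_0$. Choose $r>0$ with $\kappa-b<r<\kappa$.

For $0\le y'\le y$ we have $\chi(y)-\chi(y')\le(\kappa+1)y^r(y-y')^b$ and $\chi(y)\le y^{r+b}$. Since $Y_0\le Z_0X_0$, it follows that

$$|\Delta(t)|\le(\kappa+1+Z_0)(Z_0X_0)^r(Y')^b\,t^{-r-b}.$$

Write $s=1\vee t_0$. By (4) and (6), $E[(Y')^bZ_0^k\mid\mathcal F_0]\le C_ks^b$ for every $k$. Integrating (16) over $t\ge s$ gives $E[(Y')^bX_0^{r'}\mid\mathcal F_0]\le Cs^{r'+b}$ for $r<r'<\kappa$. Hölder's inequality with weight $(Y')^b$ now yields

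$$E[|\Delta(t)|\mid\mathcal F_0]\le C(s/t)^{r+b}.$$

Since $r+b>\kappa$, Theorem 2 implies that

$$\limsup_{t\to\infty}t^\kappa E[|\Delta(t)|;\,t_0\le\epsilon t]\le C\epsilon^{r+b-\kappa}. \tag{19}$$

*Step 2: Large values of $t_0$.* Let $H(\mu,s,w)$ be the expectation of $\Delta(s/w)$ when $\mu_0=\mu$ and $t_0=s$. This variable depends only on $w$, the family tree of 0, and its multipliers. So $H$ is defined for $s=\infty$ also.

The size of the family is controlled by (6), and the gaps between its members by (5). Hence the probability that it has a member after trial $n$ tends to 0 as $n\to\infty$, uniformly in $\mu$ and $s$. As $Z_0$ has bounded second moment, deleting such members changes $H$ by a uniformly small amount.

Run the processes with $t_0=s$ and $t_0=\infty$ on the same random numbers. As long as their reinforcements agree, so do their trees, their multipliers, and their IRT's outside the family. The probability of a disagreement by trial $n$ is at most

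$$(n+1)\,E\sup\Big\{|u(t)-u_\infty|:\ t\ge s\prod_{j=1}^n(1\wedge\xi_j)\Big\},$$

which tends to 0 as $s\to\infty$. Thus $H(\mu,s,w)\to H(\mu,\infty,w)$ uniformly in $\mu$ and $w$.

When $s=\infty$, specify the reinforcements and the family tree through trial $n$. This pattern determines the mass at $\infty$ contributed by each family member at each trial. Its probability, as a function of $\mu$, is therefore obtained from 1 by successively applying linear combinations of $Q_{1,0}$, $Q_{0,1}$, $S$, and $f\mapsto f\circ\Phi_0$. So it belongs to $\mathcal L$.

The family's multipliers are independent of the pattern, since they have no effect on an infinite IRT. Hence $H(\mu,\infty,w)$ is a uniform limit of finite sums of products $f(\mu)\psi(w)$, with $f\in\mathcal L$ and $\psi$ bounded and continuous. For each such product, Theorem 2 gives

$$t^\kappa E[f(\mu_0)\psi(t_0/t);\,t_0>\epsilon t]\to c_I\nu(f)\int_\epsilon^\infty\psi(w)\,\kappa w^{-\kappa-1}dw.$$

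Since $t^\kappa\Pr(t_0>\epsilon t)$ is bounded, $t^\kappa E[\Delta(t);t_0>\epsilon t]$ converges for each $\epsilon>0$. By (19), so does $t^\kappa E\Delta(t)$.

*Step 3: Removal of $\chi$.* Let $\bar F(t)=\Pr(0\text{ is a founder},\,Y_0>t)$. By (6), the expected number of members of a family that follow its first IRT exceeding $t$ is bounded. Counting such IRT's family by family, we obtain $1-I(t)\le C\bar F(t)$. So the limit just found is positive.

By (18),

$$E\Delta(t)=t^{-\kappa-1}\int_0^t(\kappa+1)y^\kappa\bar F(y)\,dy.$$

The monotone density theorem, in the variable $y^{\kappa+1}$, gives $\bar F(t)\sim c_*t^{-\kappa}$ with $c_*>0$.

*Step 4: Blocks.* The expected sum of a nonnegative stationary quantity over a block is $E\ell$ times its expectation at one trial. Put $w=t^{1-\epsilon}$, where $\epsilon>0$ and $(1-\epsilon)(\kappa+b)>\kappa$. Call a block exceptional if $\ell>\log^2t$, or if two of its founders have $X_n>w$. Lemma 1 and (17) give

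$$E[\ell;\,\text{exceptional}]\le E[\ell;\,\ell>\log^2t]+C(\log t)^4w^{-\kappa-b}=o(t^{-\kappa}).$$

In any other block, the families of all founders but one occupy a total time of at most $w\log^2t=o(t)$. For such a block and large $t$,

$$\sum_{n\text{ founder}}1(Y_n>t)\le1(B>t)\le\sum_{n\text{ founder}}1(Y_n>t-w\log^2t).$$

Taking expectations completes the proof. Q.E.D.

### C. Proof of Theorem 1

The assertion about $M$ follows from Theorem 2. By Lemma 1, a change of initial state alters $\tau_n$ by an amount that is eventually constant. We may thus use the stationary process.

The incomplete blocks at the two ends of trials $1,\dots,n$ have lengths and durations that are bounded in probability. The number of complete blocks is almost surely asymptotic to $n/E\ell$. If $\kappa>1$, then $B-M\ell$ has mean 0. By Theorem 3 and Lemma 1 its right tail is asymptotic to $c_*(E\ell)t^{-\kappa}$ and its left tail is exponentially bounded. In particular it is not constant.

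Apply the classical limit theorems for independent summands (Feller, 1971, Chapts. VII and XVII) to $B$ if $\kappa\le1$, and to $B-M\ell$ if $\kappa>1$. The random number of summands may be replaced by $\lfloor n/E\ell\rfloor$, by monotonicity in the first case and a maximal inequality in the second. In the five cases we obtain, in distribution,

$$\frac{\tau_n}{n^{1/\kappa}}\to\zeta,\qquad \frac{\tau_n}{n\log n}\to c_*,\qquad \frac{\tau_n-nM}{n^{1/\kappa}}\to\zeta,$$

$$\frac{\tau_n-nM}{(n\log n)^{1/2}}\to\mathcal N(0,c_*),\qquad \frac{\tau_n-nM}{n^{1/2}}\to\mathcal N\Big(0,\frac{\operatorname{var}(B-M\ell)}{E\ell}\Big).$$

Statements (i)–(v) follow because $N(T)\ge n$ if and only if $\tau_n\le T$. Q.E.D.

## V. APPLICATIONS

No general closed form for $\rho$ is obtained here, but the following bounds often decide which case of Theorem 1 applies. Put $\lambda=\theta_0/\theta_1$ and $p_i=F_i(u)$.

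**THEOREM 4.** *Assume (a)–(c) and $u\le u_\infty$. Then*

$$\frac{\min(p_0,(1-\alpha)p_1)}{\alpha u_\infty}\le G^{(\kappa)}\le1+\frac{(1-\alpha)p_1+\lambda\max\big(1,\,p_0/(\alpha u_\infty)\big)}{\alpha u_\infty}. \tag{20}$$

**Proof.** We have $(1-P)1\ge\theta_1\mu(u)\ge\theta_1\min(p_0,(1-\alpha)p_1)$, while $A(1-P)1=a$. This bounds $A1$, and hence $\rho$, and gives the left inequality.

For the right one put $\bar p=(1-\alpha)p_1+\alpha u_\infty$, $\hat p=\max(p_0,\bar p)$, and $z(\mu)=\max(\mu(u),\bar p)$. Reinforcement takes $z$ to at most $z_1=(1-\theta_1)z+\theta_1\bar p$. Nonreinforcement takes it to at most $z_0=(1-\theta_0)z+\theta_0\hat p$. Since $z_1\le z\le z_0$, the function $h=1/z$ satisfies

$$(1-P)h\le\mu(u)\frac{\theta_1\bar p}{zz_1}+(1-\mu(u))\frac{\theta_0\hat p}{zz_0}\le\frac{c}{z_1}\le c\,Sh,$$

where $c=\theta_1\bar p+\theta_0\hat p/\bar p$. Applying $A$ gives $aSh\le cA(Sh)$. Thus $\rho\ge a/c$, which implies the right inequality. Q.E.D.

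For a fixed schedule, (20) shows that $\kappa\to\infty$ as $\alpha\to0$. This is consistent with Norman's expansions of the moments for small $\alpha$ and $\lambda$. The situation is different when $\alpha$, though small, is large in comparison with $p_1$ and $\lambda$.

### A. Random-Ratio Schedules

If $u=p$, then (2) gives

$$\rho=\frac{\alpha p}{p+\lambda(1-p)}\le\alpha.$$

The record is therefore asymptotically normal whenever $\alpha G^{(2)}<1$, however infrequent reinforcement may be.

### B. Random-Interval Schedules

Let $u(t)=1-e^{-\gamma t}$. Then $p_i\le\gamma M_i$, where $M_i$ is the mean of $F_i$. So the right side of (20) tends to $1+\lambda/\alpha$ as $\gamma\to0$.

If $\lambda<\alpha(G^{(2)}-1)$, it follows that $\kappa<2$ for all sufficiently small $\gamma$. If $\lambda<\alpha(G^{(1)}-1)$, then $\kappa<1$ for all sufficiently small $\gamma$. The latter case is within the model, which prescribes that the mode of $G$ be 1 but allows its mean to be larger.

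For example, let $\log\xi$ be normal with mean .01 and standard deviation .1. Then $G$ has mode 1 and mean about 1.015. Take $\alpha=.1$, $\lambda=10^{-4}$, $M_1=.5$ sec, and $M_0=15$ sec. Let $1/\gamma=427$ sec, the largest value in Norman's Table 2. His first order formula, Eq. 67, gives a mean IRT of about 1.7 sec. But (20) gives

$$\exp\big(.01(\kappa+\kappa^2/2)\big)\le1.0116,$$

so $\kappa<.82$. The exact asymptotic mean IRT is infinite, and the record obeys the Mittag-Leffler law (i).

### C. Schedules that Differentially Reinforce Low Rates

For his Fig. 1, Norman used $u=.4$ above 6 sec and $u=0$ below. He took $\alpha=\frac12$, $\lambda\approx.8\times10^{-5}$, the density $4te^{-2t}$ for $F_1$, and $G$ uniform on $[5/6,7/6]$.

Here $p_1=5.2e^{-12}<3.2\times10^{-5}$ and $p_0\le.4$. Lemma 3 and (20) give $1<G^{(\kappa)}<1.00018$. On the other hand $G^{(1)}=1$, and the power series of $\xi\log\xi$ about 1 gives $E[\xi\log\xi]\ge\frac12\operatorname{var}\xi=1/216$. By convexity $G^{(\kappa)}\ge1+(\kappa-1)/216$. Hence

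$$1<\kappa<1.04$$

for every $\theta_1\in(0,1)$.

Thus the fitted model has a positive long-run rate of responding, but its record fluctuates on the scale $T^{1/\kappa}$, where $1/\kappa>.96$. The limiting fluctuations are stable, with their heavy tail on the side of too few responses. These conclusions are asymptotic, and the length of session needed to observe them has not been estimated here.
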